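# A Short Proof of Local Consistency for Regular Penalized Mixtures of Offset-Normal Shape Factor Analyzers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of offset-normal shape factor analyzers (MOSFA) were introduced by Huang, Styner and Zhu (2015) to cluster planar shapes. Their main statistical theorem states that, with $p_n$ parameters and $p_n^4/n\to0$, the penalized likelihood has a local maximizer within $O_p(\sqrt{p_n/n})$ of the truth. We give a short, self-contained proof that needs only $p_n^3/n\to0$. It assumes tuning parameters of order at most $\sqrt n$, a lower bound on the Fisher information, moment bounds on the first two derivatives, and a bound on the adaptive weights of the nonzero mean differences. The proof rounds the parameter to a lattice in the uphill direction and then evaluates one Gaussian sum. It needs no estimate of the sample score, no convergence of the sample Hessian, and no third derivatives. We also show that the moment bounds hold automatically when the covariates are bounded and the noise variances are bounded above and below, and that neither the information condition nor the weight condition can simply be omitted.

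### Keywords

Diverging number of parameters; Hellinger affinity; Lattice rounding; Offset-normal shape distribution; Penalized likelihood

## 1 Introduction

A planar contour is often recorded at many landmarks, so a model for clustering contours has many parameters. Huang et al. (2015) fit such a model by penalized likelihood. Their Theorem 2, the subject of this paper, justifies the estimator when the number of parameters $p_n$ grows with the sample size $n$.

For this result they refer, among others, to Khalili and Chen (2007) and Fan and Peng (2004). The standard argument in that literature expands the sample log-likelihood to third order about the truth, which creates three tasks. First, the sample score must be bounded. Second, the $p_n\times p_n$ sample Hessian must be shown to approach its mean, which is then identified with the negative information matrix. Third, a remainder with $p_n^3$ terms must be controlled, and this costs the condition $p_n^4/n\to0$.

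Later work obtains more with additional tools. Gauss and Nagler (2024) allow faster growth of $p_n$ by constructing and controlling a random matrix that majorizes the curvature. For a related mixture on manifolds, Chen et al. (2026) use bracketing entropy to obtain a Hellinger rate with a logarithmic factor.

Our purpose is to avoid all three tasks by elementary means. On a lattice of spacing $n^{-1/2}$, the expected square roots of the likelihood ratios are dominated by the terms of a Gaussian sum. An arbitrary parameter can be moved to that lattice one coordinate at a time, always uphill, so that every first-order term has a favorable sign and can be discarded. The likelihood is then controlled by two nonnegative random variables, and only their means are needed.

These devices have a history. Bounding the expected root likelihood ratio is classical (Ibragimov and Has'minskii, 1981), and summing it over a countable model follows Barron and Cover (1991). The closest work is Brinda and Klusowski (2018, Corollaries II.7 and II.8). They use the Gaussian sum at spacing of order $n^{-1/2}$ for estimators restricted to a lattice, given a Gaussian bound on the affinity, and they point to extensions to continuous models. Barron et al. (2008) and Chatterjee and Barron (2014) pass from a continuous model to a countable one, the latter by unbiased random rounding. Uphill rounding is a deterministic version of that step. Our contribution is to turn these ideas into a complete proof of the MOSFA theorem under weaker conditions than those of Fan and Peng. No result from these papers is invoked in the proof.

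One qualification concerns the hypotheses. The main text of Huang et al. (2015) lists no regularity conditions for Theorem 2, and the statement is false without some (Remark 1). We have not had access to their supplementary document. We therefore state our conditions in full and show that our likelihood conditions follow from those of Fan and Peng (2004), whose growth condition and rate the theorem shares.

Section 2 describes the model and states the results, and Section 3 concludes. The proofs are in the Supplementary Material at the end, where Section S.1 contains the whole proof of the theorem.

## 2 Methodology

### 2.1 Mixtures of offset-normal shape factor analyzers

Consider $k$ landmarks and put $p=2k-2$. The numbers $M$ of components and $q$ of factors are fixed. Given covariates $z$, a label $w\in\{1,\dots,M\}$ is drawn with probabilities $\pi_m(z;\beta)\propto\exp(z^T\beta_m)$, where $\beta_M=0$. The configuration, with its first landmark moved to the origin, is

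$$x=\mu_w+\Lambda_wb+e\in\mathbb R^p,\qquad b\sim N_q(0,I_q),\quad e\sim N_p(0,\Omega).\tag{1}$$

Here $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_p)$ is positive definite, and $b$, $e$ and $(z,w)$ are independent.

Regard the remaining landmarks as complex numbers $\zeta_2,\dots,\zeta_k$. The Bookstein shape $u$ consists of the ratios $\zeta_3/\zeta_2,\dots,\zeta_k/\zeta_2$. We observe independent copies $V_1,\dots,V_n$ of $V=(z,u)$. The conditional density of $u$ given $z$, written $g_\theta(V)$, is a strictly positive mixture of offset-normal shape densities (Dryden and Mardia, 1991).

The vector $\theta\in\mathbb R^{p_n}$ lists the unknown entries of $(\beta,\mu,\Lambda,\Omega)$, with $p=O(p_n)$. It ranges over a set $\Theta$ containing the true value $\theta_0$. Identifiability constraints may be imposed either by fixing entries or through $\Theta$.

### 2.2 Penalized likelihood

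The criterion is $\log L_p(\theta)=\sum_{i=1}^n\log g_\theta(V_i)-P(\theta)$, where

$$P(\theta)=\lambda_1\sum_{j=1}^p\sum_{m,m'}\kappa^{(j)}_{m,m'}|\mu_{mj}-\mu_{m'j}|+\lambda_2\sum_{m=1}^M\sum_{j=1}^p\|\Lambda_{mj}\|.\tag{2}$$

In (2), $\lambda_1,\lambda_2\ge0$, the norm is Euclidean, and $\Lambda_{mj}$ is row $j$ of $\Lambda_m$. For $m\ne m'$ the weights are $\kappa^{(j)}_{m,m'}=\breve\sigma_j^{-1}|\tilde\mu_{mj}-\tilde\mu_{m'j}|^{-1}$, assumed finite. They are built from initial estimates $\tilde\mu_{mj}$ of the means and $\breve\sigma_j$ of positive scales $\sigma_j$. Let $\mathcal A$ be the set of triples $(j,m,m')$ whose true gap $|\mu_{0,mj}-\mu_{0,m'j}|$ is nonzero.

### 2.3 Asymptotic properties

Expectations are taken under $\theta_0$. The positive constants $c$ and $C$ do not depend on $n$ or on any coordinate index, and may change between appearances. Write

$$\delta=\sqrt{p_n/n},\qquad s=\nabla\log g_{\theta_0}(V),\qquad \mathcal I=E(ss^T).$$

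The conditions concern a ball $U=\{\theta:\|\theta-\theta_0\|\le2r\}$, where $r=r_n$ is any sequence with $\delta/r\to0$. It is understood that $\Omega$ is positive definite on $U$ and that $\Theta\cap U$ is closed.

- **(C1) Information.** $(\theta-\theta_0)^T\mathcal I(\theta-\theta_0)\ge c\|\theta-\theta_0\|^2$ for all $\theta\in\Theta\cap U$.
- **(C2) Moments.** The eigenvalues of $\mathcal I$ are at most $C$, and $Es_a^4\le C$ for every coordinate $a$. On $U$, the function $\log g_\theta(V)$ is twice continuously differentiable, with $|\partial_a\partial_{a'}\log g_\theta(V)|\le F_{aa'}(V)$ and $EF_{aa'}^2\le C$.
- **(C3) Weights.** $\sum_{\mathcal A}(\kappa^{(j)}_{m,m'})^2=O_p(p_n)$.

Shrinking $r$ preserves these conditions. When $p_n^3/n\to0$, we may therefore replace $r$ by $\min\{r,(np_n)^{-1/4}\}$ and assume

$$\delta/r\to0\qquad\text{and}\qquad p_nr\to0.\tag{3}$$

First, (C2) can be checked directly for MOSFA.

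**Proposition 1 (Moment Bounds).** *If $\|z\|\le C$, $c\le\Omega_{0j}\le C$ for all $j$, and $p_nr\to0$, then (C2) holds for all large $n$.*

Second, we state the main result. Its proof does not use Proposition 1.

**Theorem 1 (Consistency).** *Assume (C1)–(C3), $\lambda_1,\lambda_2=O(n^{1/2})$ and $p_n^3/n\to0$. Then there is $\hat\theta_n\in\Theta$ that, with probability tending to one, is a local maximizer of $\log L_p$ on $\Theta$, and that satisfies*

$$\|\hat\theta_n-\theta_0\|=O_p(p_n^{1/2}n^{-1/2}).$$

Third, we recover the original formulation. Conditions (F) and (G) of Fan and Peng (2004) require that:

- the eigenvalues of $\mathcal I$ lie between two positive constants;
- $s_as_{a'}$ and $\partial_a\partial_{a'}\log g_{\theta_0}$ have uniformly bounded second moments;
- the third derivatives of $\log g_\theta$ have envelopes $M_{aa'a''}$ with uniformly bounded second moments on a sufficiently large neighborhood of $\theta_0$, which we take to mean one containing some such ball $U$.

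Since the number of initial estimates grows, their $\sqrt n$-consistency is understood uniformly. Either their largest error is $O_p(n^{-1/2})$, or each has mean squared error at most $C/n$.

**Corollary 1 (Theorem 2 of Huang et al., 2015).** *Let $\lambda_1,\lambda_2=O(n^{1/2})$ and $p_n^4/n\to0$, and let the initial estimates be $\sqrt n$-consistent. Suppose that the $\sigma_j$ and the nonzero gaps are bounded away from zero. Then the conclusion of Theorem 1 holds under either of the following:*

*(a) conditions (F) and (G) of Fan and Peng;*

*(b) condition (C1), with $\|z\|\le C$ and $c\le\Omega_{0j}\le C$ for all $j$.*

**Remark 1.** The conclusion can fail if (C1) is omitted, because shapes carry no information about scale. It can also fail if (C3) is omitted, even with $\sqrt n$-consistent initial estimates. Section S.4 proves both statements.

## 3 Conclusion

Under (C1)–(C3), the convergence rate of a local penalized MOSFA estimator follows from an affinity bound, a Gaussian sum and a rounding step. The argument uses two derivatives instead of three, and it relaxes $p_n^4/n\to0$ to $p_n^3/n\to0$.

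Two questions remain. First, as in Fan and Peng (2004), the information bound is an assumption, and it would be useful to derive it from geometric separation of the clusters. Second, like the original theorem, ours does not say that the EM algorithm finds the consistent local maximizer.

## Supplementary Material

### S.1 Proof of Theorem 1

Assume (3), and take $n$ large enough that $\delta\le r$. Put

$$\ell(t)=\sum_{i=1}^n\log\frac{g_{\theta_0+t}(V_i)}{g_{\theta_0}(V_i)},\qquad B=\{t:\theta_0+t\in\Theta,\ \|t\|\le r\}.$$

Let $B^+$ be the set of points at distance at most $\delta$ from $B$, so that $\theta_0+B^+\subset U$.

**Step 1: one parameter value.** Fix $t\in B^+$, and set

$$X=\log\frac{g_{\theta_0+t}(V)}{g_{\theta_0}(V)},\qquad S=t^Ts,\qquad H^2=E(e^{X/2}-1)^2=2-2Ee^{X/2}.$$

Taylor's theorem gives $|X-S|\le\|t\|^2F$, where $F^2=\sum_{a,a'}F_{aa'}^2$. Since $\min(|y|,1)\le3|e^{y/2}-1|$ for all real $y$,

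$$|S|\le\min(|S|,1)+S^2\le3|e^{X/2}-1|+\|t\|^2(F+\|s\|^2).$$

Take $L^2$ norms. On the left, compare $t$ with a point of $B$ within distance $\delta$, and use (C1) and the eigenvalue bound. On the right, use the moment bounds in (C2). This yields

$$c\|t\|-C\delta\le3H+Cp_n\|t\|^2.$$

The last term is absorbed on the left because $p_n\|t\|\le2p_nr\to0$. Hence $H^2+\delta^2\ge4\gamma\|t\|^2$ for a constant $\gamma>0$. By independence,

$$Ee^{\ell(t)/2}=(1-H^2/2)^n\le\exp(p_n-2\gamma n\|t\|^2).\tag{4}$$

**Step 2: the lattice.** Let $G=B^+\cap n^{-1/2}\mathbb Z^{p_n}$ and

$$T=\sum_{t\in G}\exp\{\ell(t)/2+\gamma n\|t\|^2\}.$$

The term $t=0$ shows that $T\ge1$. By (4),

$$ET\le e^{p_n}\Big(\sum_{l\in\mathbb Z}e^{-\gamma l^2}\Big)^{p_n},$$

so $E\log T\le Cp_n$ by Jensen's inequality.

**Step 3: rounding uphill.** Take $t\in B$ and round its coordinates to multiples of $n^{-1/2}$, one after another. Round coordinate $a$ up if $\partial_a\ell\ge0$ at the current point, and down otherwise. The path stays within $\delta$ of $t$ and ends at some $t'\in G$.

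Each move has length at most $n^{-1/2}$ and a nonnegative first-order Taylor term. Therefore

$$\ell(t)\le\ell(t')+D,\qquad D=\frac1{2n}\sum_{i=1}^n\sum_{a=1}^{p_n}F_{aa}(V_i),\qquad ED\le Cp_n.$$

The definition of $T$ gives $\ell(t')\le2\log T-2\gamma n\|t'\|^2$. Also $\|t\|^2\le2\|t'\|^2+2\delta^2$. With $Z=2\log T+D+2\gamma p_n$, we obtain

$$\ell(t)\le Z-\gamma n\|t\|^2\quad\text{for all }t\in B,\qquad Z\ge0,\quad EZ\le Cp_n.\tag{5}$$

**Step 4: the penalty.** Fusion terms outside $\mathcal A$ vanish at $\theta_0$, so they cannot decrease. For the other terms in (2), the triangle and Cauchy–Schwarz inequalities give $P(\theta_0)-P(\theta_0+t)\le W\|t\|$, where by (C3)

$$W=\lambda_1\Big\{2M\sum_{\mathcal A}(\kappa^{(j)}_{m,m'})^2\Big\}^{1/2}+\lambda_2(Mp)^{1/2}=O_p(\sqrt{np_n}).$$

Let $\hat\theta_n=\theta_0+\hat t$ maximize $\log L_p$ on the compact set $\theta_0+B$, with ties broken lexicographically. Comparing $\hat\theta_n$ with $\theta_0$ and using (5) gives $\gamma n\|\hat t\|^2\le Z+W\|\hat t\|$. Hence

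$$\|\hat t\|\le\sqrt{\frac Z{\gamma n}}+\frac W{\gamma n}=O_p(\delta).$$

Since $\delta/r\to0$, we have $\|\hat t\|<r$ with probability tending to one. On that event $\hat\theta_n$ is a local maximizer on $\Theta$. ∎

### S.2 Proof of Proposition 1

Let $f_\theta$ be the density of the complete data $(w,b,x)$ given $z$. Up to terms free of $\theta$,

$$\log f_\theta=\log\pi_w(z;\beta)-\frac12\sum_{j=1}^p\Big\{\log\Omega_j+\frac{(x_j-\mu_{wj}-\Lambda_{wj}b)^2}{\Omega_j}\Big\}.$$

Let $e$ be the noise in (1) under $\theta_0$. Put $Q_a=1+\|b\|^2+e_j^2$ if coordinate $a$ belongs to row $j$ of some $\mu_m$, some $\Lambda_m$, or $\Omega$. Put $Q_a=1$ if it belongs to $\beta$.

On $U$, the $j$th residual differs from $e_j$ by at most $2r(1+\|b\|)$, and $\Omega_j$ is bounded away from zero. Direct differentiation therefore bounds both $|\partial_a\log f_\theta|$ and $|\partial_a\partial_{a'}\log f_\theta|$ by $CQ_a$. Consequently, $R_\theta=f_\theta/f_{\theta_0}$ satisfies, on $U$,

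$$|\log R_\theta|\le A:=Cr\sum_aQ_a,\qquad|\partial_aR_\theta|+|\partial_a\partial_{a'}R_\theta|\le CQ_aQ_{a'}e^A.$$

Gaussianity gives $Ee^{cQ_a}\le C$. By convexity and $p_nr\to0$, for large $n$,

$$Ee^{16A}\le\frac1{p_n}\sum_aE\exp(16Cp_nrQ_a)\le C.$$

Fix $a,a'$ and let $J=E(Q_aQ_{a'}e^A\mid V)\ge1$. The Jensen and Cauchy–Schwarz inequalities give $EJ^8\le C$.

The observed likelihood ratio is $\rho_\theta=g_\theta/g_{\theta_0}=E(R_\theta\mid V)$. As in Louis (1982), we differentiate under the conditional expectation, which the bounds above permit. Thus $\rho_\theta$ is twice continuously differentiable, and $\partial_a\rho_\theta$, $\partial_{a'}\rho_\theta$ and $\partial_a\partial_{a'}\rho_\theta$ are at most $CJ$ in absolute value. By Jensen's inequality, $1/\rho_\theta\le E(e^A\mid V)\le J$. Hence $|s_a|\le CJ$ and

$$|\partial_a\partial_{a'}\log g_\theta|=\Big|\frac{\partial_a\partial_{a'}\rho_\theta}{\rho_\theta}-\frac{\partial_a\rho_\theta\,\partial_{a'}\rho_\theta}{\rho_\theta^2}\Big|\le CJ^4.$$

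This proves the two moment bounds in (C2).

Finally, $s=E(s^*\mid V)$, where $s^*=\nabla\log f_{\theta_0}$. The $\beta$ block of $s^*$ has bounded norm and depends only on $(z,w)$. The other entries are

$$\frac{1_{\{w=m\}}e_j}{\Omega_{0j}},\qquad\frac{1_{\{w=m\}}b_le_j}{\Omega_{0j}},\qquad\frac{e_j^2-\Omega_{0j}}{2\Omega_{0j}^2}.$$

These have bounded second moments, and they are orthogonal in $L^2$ to each other and to the $\beta$ block. Therefore $t^T\mathcal It\le E(t^Ts^*)^2\le C\|t\|^2$ for every $t$. ∎

### S.3 Proof of Corollary 1

Under either meaning of $\sqrt n$-consistency, the largest error among the $O(p_n)$ initial estimates is $O_p(\delta)=o_p(1)$. The $O(p_n)$ weights indexed by $\mathcal A$ are thus bounded by one constant with probability tending to one. This gives (C3).

We may assume (3). In case (b), Proposition 1 gives (C2). In case (a), condition (F) gives (C1) and the bounds on $\mathcal I$ and $Es_a^4$. By the mean value theorem we may take

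$$F_{aa'}=|\partial_a\partial_{a'}\log g_{\theta_0}|+2r\Big(\sum_{a''}M_{aa'a''}^2\Big)^{1/2},$$

and then $EF_{aa'}^2\le C(1+p_nr^2)\le C$. Theorem 1 applies in both cases. ∎

### S.4 Proof of Remark 1

*Omitting (C1).* For $\tau>0$, the map $(\beta,\mu,\Lambda,\Omega)\mapsto(\beta,\tau\mu,\tau\Lambda,\tau^2\Omega)$ replaces $x$ by $\tau x$. It leaves the likelihood unchanged and multiplies $P$ by $\tau$. If the parameters are unconstrained and $\lambda_2>0$, every local maximizer therefore has $P=0$, and so has zero loadings. No such sequence is consistent when the true loadings stay away from zero.

*Omitting (C3).* Work in the setting of Proposition 1, with $p_n^3/n\to0$, $r=(np_n)^{-1/4}$, $M=2$, $\lambda_1=\sqrt n$ and $\sqrt n$-consistent initial estimates. Suppose that for some $j$ the true gap equals $r$, that $c\le\sigma_j\le C$, and that $\Theta$ does not constrain $\mu_{1j}$.

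Consider any sequence of points within $O_p(\delta)$ of $\theta_0$. With probability tending to one, its $j$th gap is nonzero and $|\partial P/\partial\mu_{1j}|\ge c\sqrt n/r$. Since $Es=Es^*=0$, condition (C2) bounds the corresponding derivative of the log-likelihood by

$$O_p(\sqrt n+n\sqrt{p_n}\,\delta)=O_p(p_n\sqrt n)=o_p(\sqrt n/r).$$

With probability tending to one the two derivatives do not cancel, so the point is not a local maximizer. ∎
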